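\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eqT}{\sim_{\pi}^{T}}

\title{A One-Step Proof of Exact Distinguishability\\
in Non-Markovian Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two Regular Decision Processes may generate identically distributed data under a fixed
behaviour policy. Murjani and Patel proved that this happens exactly when the policy almost
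surely never takes an action on which the current emission rows of the two models disagree.
We prove their theorem by one substitution: the path probabilities of the first model are
inserted into the recursion that defines those of the second. The resulting equation is the
criterion itself. It gives both implications together, for every policy and for finite and
infinite horizons alike, with no first-entry decomposition, shortest counterexample, or
division by a likelihood. The linear-time decision procedure follows from the same equation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a Regular Decision Process (RDP) \citep{brafman2019}, a finite automaton reads the past
actions and observations, and its state fixes how the environment responds to the next
action. An offline learner sees such a process only through the policy that collected its
data. If an operator always stops a machine after an alarm, for instance, the logs cannot
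separate two models that differ only in what happens when the machine is left running.

\citet{murjani2026} show that every failure to distinguish two RDPs is of this kind. Their
main theorem, the measure-zero characterization (their Theorem~12), says that two candidates
are observationally equivalent under a policy if and only if, with probability one, the
interaction contains no step at which they predict different distributions for the next
observation.

Their proof has five parts. It introduces the histories that meet a disagreement for the
first time and shows that the likelihoods coincide up to that step. It groups these histories
into blocks and computes the mass of a block under both models. One implication then selects
a block of positive mass. The other selects a shortest separating history, shows that the
common likelihood of its prefix is nonzero, and divides by it. A further proposition handles
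the infinite horizon.

We replace these parts by a single step. The path probabilities of a model are the unique
solution of a recursion, so two models have the same path probabilities exactly when those of
the first solve the recursion of the second. Written out, this condition reads
\[
(\text{probability of reaching a step})\times(\text{difference of the emission rows there})=0,
\]
which is the theorem (\S\ref{sec:main}). Only one model's path probabilities occur in it, so
we never have to track how long two likelihoods stay equal. The same equation yields the
decision procedure (\S\ref{sec:algo}), and the substitution also works for continuous
observations (Appendix~\ref{sec:general}).

\section{Related Work}
\label{sec:related}

\paragraph{Equivalence of controlled automata.} The theorem, the definitions in its
statement, and the decision procedure are due to \citet{murjani2026}, who were motivated by
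the distinguishability assumption of \citet{cipollone2023}. The closest other result we know
is Proposition~2 of \citet{kazemi2026}, a reachability criterion for equivalence under all
policies at once, for models whose emission rows have common supports. Its proof also treats
the implications separately, comparing likelihoods factor by factor for one and following a
path to a nearest disagreement for the other.

\paragraph{Relative entropy.} The characterization can also be derived from the chain rule
for relative entropy, known in bandit theory as the divergence decomposition
\citep[Lemma~15.1]{lattimore2020}. That route needs the chain rule, the equality case of
Gibbs' inequality, and conventions for infinite divergences when supports differ. The proof
below needs none of them.

\paragraph{Borrowed ideas.} That a law determines its conditional distributions almost
everywhere is classical \citep{kallenberg2021}. Proving two functions equal by checking that
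one satisfies the defining recursion of the other is also standard, and for functions on lists
it is called the universal property of fold \citep{hutton1999}. The proof of
Proposition~\ref{prop:same} is the identical-until-bad argument of cryptography
\citep{bellare2006}. Our contribution is the observation that the recursion check alone
proves the characterization. None of the results mentioned in this section is assumed below.

\section{Preliminaries}
\label{sec:defs}

\subsection{Regular decision processes}

Let $A$ and $O$ be finite sets of actions and observations. A \emph{history} is a finite word
$h=a_1o_1\cdots a_no_n$ over $A\times O$, of length $|h|=n$. We write $\lambda$ for the empty
history, $h_{<t}$ for the first $t-1$ steps of $h$, and $hao$ for $h$ extended by one step.

\begin{definition}[RDP]
An RDP $M=(Q,q_0,\delta,e)$ consists of a finite state set $Q$, a start state $q_0$, a
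transition map $\delta:Q\times A\times O\to Q$, and a probability distribution $e(q,a)$ on $O$
for each state $q$ and action $a$, called an \emph{emission row}. If reading $h$ from $q_0$
leads to the state $q_h$, we abbreviate $e(q_h,a)$ to $e_{ha}$.
\end{definition}

A \emph{policy} $\pi$ assigns to each history $h$ an arbitrary distribution $\pi(h)$ on $A$.
The policy weight, the likelihood, and the \emph{path probability} of $h$ are
\[
\Pi(h)=\prod_{t=1}^{|h|}\pi(h_{<t})(a_t),\qquad
L_M(h)=\prod_{t=1}^{|h|}e_{h_{<t}a_t}(o_t),\qquad
P(h)=\Pi(h)\,L_M(h).
\]
Let $\Prob$ be the law of the infinite trajectory obtained by running $\pi$ in $M$. This
trajectory begins with $h$ with probability $P(h)$, and it begins with $ha$, that is, with $h$
followed by the action $a$, with probability $P(h)\,\pi(h)(a)$. Primes mark the corresponding
objects for a second RDP $M'$, over the same $A$ and $O$ and under the same policy.

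\subsection{Observational equivalence}

A \emph{horizon} is any $T\in\{0,1,2,\dots\}\cup\{\infty\}$.

\begin{definition}[$\pi$-equivalence]
\label{def:eq}
We write $M\eqT M'$ if $L_M(h)=L_{M'}(h)$ for all histories $h$ with $|h|\le T$ and
$\Pi(h)>0$. Equivalently, $P=P'$ on histories of length at most $T$. The case $T=\infty$ is
called $\pi$-equivalence.
\end{definition}

Under $\pi$-equivalence every history that can be observed has likelihood ratio one, which is
why the posterior odds of the two candidates never leave their prior value.

\section{Deciding \texorpdfstring{$\pi$}{pi}-Equivalence}

\subsection{Disagreeing pairs}

\begin{definition}[Blame event]
\label{def:blame}
The \emph{action support} $A_\pi$ is the set of actions $a$ with $\Pi(h)\,\pi(h)(a)>0$ for
some $h$. The \emph{disagreeing pairs} and the \emph{blame language} are
\begin{align*}
B_\pi&=\{((q,q'),a)\in(Q\times Q')\times A_\pi : e(q,a)\ne e'(q',a)\},\\
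L_{B_\pi}&=\{hao : ((q_h,q'_h),a)\in B_\pi\}.
\end{align*}
The \emph{blame event} $E_T$ is that the trajectory has a prefix of length at most $T$ in
$L_{B_\pi}$. In other words, it begins with some $ha$ such that $|h|<T$, $a\in A_\pi$ and
$e_{ha}\ne e'_{ha}$.
\end{definition}

\subsection{The characterization at every horizon}
\label{sec:main}

\begin{theorem}[Measure-zero characterization; \citealp{murjani2026}]
\label{thm:main}
For all RDPs $M,M'$, every policy $\pi$, and every horizon $T\le\infty$,
\[
M\eqT M' \iff \Prob(E_T)=0 .
\]
\end{theorem}

\begin{proof}
On histories of length at most $T$, the function $P'$ solves the recursion
\begin{equation}
\label{eq:rec}
F(\lambda)=1,\qquad F(hao)=F(h)\,\pi(h)(a)\,e'_{ha}(o),
\end{equation}
and it is the only solution, since each value is fixed by the preceding one. Hence
$M\eqT M'$ if and only if $P$ solves \eqref{eq:rec}. As $P(\lambda)=1$ and
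$P(hao)=P(h)\,\pi(h)(a)\,e_{ha}(o)$, substituting $F=P$ turns \eqref{eq:rec} into
\begin{equation}
\label{eq:res}
P(h)\,\pi(h)(a)\,\bigl(e_{ha}-e'_{ha}\bigr)=0
\qquad\text{for all $|h|<T$ and $a\in A$.}
\end{equation}
For $a\notin A_\pi$ this holds automatically. For $a\in A_\pi$ it says that the event ``the
trajectory begins with $ha$'' is null whenever $e_{ha}\ne e'_{ha}$. These countably many
events have union $E_T$, so \eqref{eq:res} is equivalent to $\Prob(E_T)=0$.
\end{proof}

Exchanging the models shows that the theorem also holds with $\Prob'$ in place of $\Prob$.
\citet{murjani2026} write the probability as $\Prob^\pi(L_{B_\pi})$, naming neither model,
because the two values agree even when they are positive. The proof above does not use this
fact, and we include it to justify their notation.

\begin{proposition}[Either model may be used]
\label{prop:same}
$\Prob(E_T)=\Prob'(E_T)$ for every $T\le\infty$.
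\end{proposition}

\begin{proof}
For finite $T$, the number $1-\Prob(E_T)$ is the sum of $P(h)$ over the histories of length
$T$ that have $\Pi(h)>0$ and no prefix in $L_{B_\pi}$, and likewise for $\Prob'$ and $P'$. The
actions of such a history lie in $A_\pi$, so the two emission rows agree at each of its steps,
and $P(h)=P'(h)$. Finally, $E_T$ increases to $E_\infty$.
\end{proof}

\subsection{The decision procedure}
\label{sec:algo}

As in \citet{murjani2026}, the algorithm needs one restriction that the theorem does not.

\begin{assumption}[Constant action support]
\label{asm:support}
Whenever $\Pi(h)>0$, the support of $\pi(h)$ is all of $A_\pi$.
\end{assumption}

Let $G$ be the graph on $Q\times Q'$, rooted at $(q_0,q_0')$, with an edge labelled $ao$ from
$(q,q')$ to $(\delta(q,a,o),\delta'(q',a,o))$ whenever $a\in A_\pi$ and $e(q,a)(o)>0$. Call a
vertex $(q,q')$ \emph{bad} if $((q,q'),a)\in B_\pi$ for some $a$.

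\begin{corollary}[Decision procedure; \citealp{murjani2026}]
\label{cor:decide}
Let $d$ be the distance in $G$ from the root to a nearest bad vertex, with $d=\infty$ if none
is reachable. Under Assumption~\ref{asm:support}, $M\eqT M'$ if and only if $T\le d$.
Breadth-first search therefore decides equivalence at all horizons in time
$O(|Q|\,|Q'|\,|A|\,|O|)$, counting each comparison of table entries as one operation.
\end{corollary}

\begin{proof}
By the assumption, $P(h)\,\pi(h)(a)>0$ exactly when $P(h)>0$ and $a\in A_\pi$. By induction on
length, the histories with $P(h)>0$ are thus the labels of the walks from the root, and the
walk labelled $h$ ends at $(q_h,q'_h)$. So \eqref{eq:res} fails exactly when such a walk of
length less than $T$ ends at a bad vertex, that is, when $d<T$. The search visits at most
$|Q|\,|Q'|$ vertices and spends $O(|A|\,|O|)$ operations on each.
\end{proof}

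When $d$ is finite, the search ends at a disagreeing pair, and $d+1$ is the length of a
shortest separating history.

\section{Limitations}

We simplify a proof and do not improve the running time of the algorithm. The earlier proof
was already elementary, and the saving lies in removing its intermediate constructions and its
separate treatment of implications and horizons. Equation~\eqref{eq:res} detects whether two
laws differ without measuring by how much, so bounds on sample size still call for a
quantitative tool such as relative entropy.

\section{Conclusion}

Two RDPs are equivalent under a policy exactly when the path probabilities of one satisfy the
recursion of the other. The error in that recursion is the probability of reaching a step
times the difference of the emission rows at that step. Setting it to zero gives the
measure-zero characterization at every horizon, and asking where its first factor is positive
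gives the reachability test.

\appendix
\renewcommand{\thesection}{S\arabic{section}}

\section{Extension to continuous observations}
\label{sec:general}

Nothing in the main text depends on this appendix. \citet{murjani2026} leave continuous
observations for future work. There a single history can have probability zero under both
models, so one cannot divide by it, but the substitution still applies.

Let $A$ and $O$ be measurable spaces, and suppose that the $\sigma$-algebra of $O$ is countably
generated, as it is for $O=\mathbb{R}^k$. Let $h\mapsto\pi(h)$, $ha\mapsto e_{ha}$ and
$ha\mapsto e'_{ha}$ be any probability kernels, with no automaton required. For a measure $\mu$
and a kernel $k$, let $\mu\otimes k$ be the measure with
$(\mu\otimes k)(S\times C)=\int_S k_x(C)\,\mu(dx)$. The laws of the first $t$ steps start from
the point mass $P_0=P_0'$ at $\lambda$ and satisfy $P_{t+1}=P_t\otimes\pi\otimes e$ and
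$P'_{t+1}=P'_t\otimes\pi\otimes e'$.

\begin{proposition}[General observations]
For every $T\le\infty$, we have $P_t=P'_t$ for all finite $t\le T$ if and only if, with
$\Prob$-probability one, $e_{ha}=e'_{ha}$ for every initial segment $ha$ of the trajectory
with $|h|<T$.
\end{proposition}

\begin{proof}
Put $\mu_t=P_t\otimes\pi$, the law of the initial segment $ha$ with $|h|=t$. The sequences
$(P_t)$ and $(P'_t)$ agree up to $T$ exactly when the first solves the recursion of the second,
that is, when $\mu_t\otimes e=\mu_t\otimes e'$ for all $t<T$. There are countably many $t$, so
it suffices to show that this equality holds exactly when $N=\{x:e_x\ne e'_x\}$ is
$\mu_t$-null.

This is the classical uniqueness of conditional distributions, whose proof we recall. Choose a
countable algebra $\mathcal{C}$ generating the $\sigma$-algebra of $O$. Probability measures
that agree on $\mathcal{C}$ are equal, so $N$ is the union of the measurable sets
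$N_C=\{x:e_x(C)\ne e'_x(C)\}$ over $C\in\mathcal{C}$. If $N$ is null, the integrals defining
$\mu_t\otimes e$ and $\mu_t\otimes e'$ coincide. Conversely, if these measures are equal, then
$e_x(C)$ and $e'_x(C)$ have the same $\mu_t$-integral over every measurable set, so each $N_C$
is null, and hence so is $N$.
\end{proof}

\end{document}
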